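# Conformal Risk Control under Non-Monotone Losses: Exact Validity and the Critical Grid Resolution

Claude

*Autonomous unpublished manuscript*

*Abstract:* Conformal risk control (CRC) keeps the expected loss below a target $\alpha$ when the loss is monotone in a tuning parameter. For non-monotone losses, $m$ grid points and $n$ calibration observations, its excess risk can be of order $\sqrt{\log(m)/n}$. A grid, however, also forces the selector to round toward safety. We ask when this rounding pays for the selection bias, so that CRC is exactly valid with no adjustment.

Suppose that each grid step lowers the risk by at least $g$, and that the expected upward movement of the loss on a step is at most $\kappa$ times the decrease in risk. For i.i.d. data, we show that the excess risk is at most $\kappa/(n+1)$ and that the worst-case selection bias decays exponentially in $ng$. For $\kappa\ge3$, unadjusted CRC is exactly valid once $ng\ge2\kappa\log\kappa+\kappa\log\log\kappa+O(\kappa)$. Both leading terms are sharp.

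For a fixed loss that is Lipschitz in mean and has a smooth risk curve, exact validity follows at almost every level on grids with up to a constant multiple of $n$ points. This order cannot be improved. For rougher losses we determine the critical grid size, including its leading constant.

## 1. Introduction

Predictive models used in screening, detection and automated decisions usually have a threshold that must be calibrated before deployment. Conformal prediction calibrates it to guarantee coverage (Vovk, Gammerman and Shafer, 2005). Conformal risk control does the same for the expectation of a bounded monotone loss (Angelopoulos et al., 2024).

We first recall the procedure. Let $\Lambda=\{\lambda_1<\dots<\lambda_m\}$ with $m\ge2$, and let $L_1,\dots,L_{n+1}:\Lambda\to[0,1]$ be i.i.d. copies of a random loss curve $L$. Losses bounded by another constant can be rescaled. Write
$$R(\lambda)=\mathbb E L(\lambda),\qquad \hat R_n(\lambda)=\frac1n\sum_{i=1}^nL_i(\lambda),\qquad \alpha_n=\alpha-\frac{1-\alpha}{n},$$
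where $\alpha\in(0,1)$. A parameter is *feasible* if $\{n\hat R_n(\lambda)+1\}/(n+1)\le\alpha$. CRC returns the first feasible parameter,
$$\hat\lambda=\min\{\lambda\in\Lambda:\hat R_n(\lambda)\le\alpha_n\},\qquad\min\varnothing=\lambda_m.\tag{1.1}$$
We call CRC *valid* if $\mathbb E L_{n+1}(\hat\lambda)=\mathbb E R(\hat\lambda)\le\alpha$.

Validity can fail when the curves $L_i$ are not monotone. Aldirawi, Li and Guo (2026) bound the excess risk by a quantity $D(m,n)\asymp\sqrt{\log(m)/n}$, show that this rate is sharp, and propose calibrating at level $\alpha-D(m,n)$. They also describe two effects of the grid. A coarse grid is conservative because it overshoots the oracle parameter, while a fine grid offers more chances to select an unsafe one.

These effects move the risk in opposite directions. This raises the question studied here: *how fine can the grid be before selection outweighs discretization and CRC loses exact validity?*

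In the Bernoulli model of Aldirawi, Li and Guo, the risk jumps across $\alpha$ and validity holds for $m$ exponential in $n$. When the risk crosses $\alpha$ continuously, comparing $D(m,n)$ with a rounding gain of order $1/m$ suggests $m\asymp\sqrt{n/\log n}$. We show that the correct scale for regular problems is $m\asymp n$.

**Contributions.**

1. We prove a finite-sample bound that accounts for selection and discretization together. It gives an explicit condition under which the unmodified rule (1.1) is exactly valid for non-monotone losses.
2. We prove a matching lower bound, which determines the first two terms of the critical resolution.
3. We localize the result, so that the risk curve itself may be non-monotone. We then derive critical grid sizes for losses that are Lipschitz or Hölder continuous in mean.
4. We extend the guarantee to importance-weighted calibration.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 contains the main bounds. Section 4 derives critical grid sizes. Sections 5 and 6 give comparisons and examples, Section 7 treats distributional shift, and Section 8 concludes. Proofs are in the supplementary material that follows the references.

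## 2. Related Work

Risk-controlling prediction sets (Bates et al., 2021) and learn-then-test (Angelopoulos et al., 2025) control risk with high probability, the latter without monotonicity. CRC controls it in expectation. Angelopoulos et al. (2024) show that CRC can fail for non-monotone losses and suggest replacing the losses or the empirical risk by monotone envelopes. Hegazy, Jordan and Dieuleveut (2026) obtain exact control with a different procedure that calibrates sets of parameters.

A second line of work bounds the excess risk of threshold rules. Angelopoulos (2026) uses leave-one-out stability and obtains an $O(1/n)$ bound for Lipschitz curves under an almost-sure condition on the empirical risk. Prinster et al. (2026) analyze a last-crossing rule under a stability assumption. Joshi et al. (2026) obtain an $O(\log(n)/n)$ bound for thresholded decision policies under regularity conditions. The closest work is Aldirawi, Li and Guo (2026), from which we take the finite-grid setting and the trade-off between discretization and selection.

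Each of these general bounds adds a nonnegative term to $\alpha$. Our aim is to determine when the excess is at most zero. We start from the comparison with an augmented-sample oracle introduced by Angelopoulos et al. (2024). The rounding gain is an overshoot at a first-passage time, a familiar object in sequential analysis (Siegmund, 1985). The step that appears to be new is to apply the oracle comparison at a whole sequence of target levels. The error at one level is then bounded by the change in risk between neighboring levels, which gives a closed recursion.

## 3. Main Results

For $j<m$, define the decrease in risk and the expected upward movement of the loss by
$$g_j=R(\lambda_j)-R(\lambda_{j+1}),\qquad u_j=\mathbb E\{L(\lambda_{j+1})-L(\lambda_j)\}_+ .$$
For $\kappa,g\ge0$, consider the condition
$$u_j\le\kappa g_j\quad\text{and}\quad g_j\ge g.\tag{3.1}$$
Let $\mathcal P_n(\kappa,g)$ be the set of loss distributions, on grids of any size, for which (3.1) holds for all $j<m$ and $L(\lambda_m)\le\alpha_n$ almost surely.

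Monotone losses correspond to $\kappa=0$. Condition (3.1) involves only expectations, so individual curves may jump and oscillate. Any loss with a strictly decreasing risk satisfies it for some finite $\kappa$. Section 4.1 removes the endpoint condition and requires (3.1) only near the target level.

### 3.1 Counterexample Analysis

We begin with a fixed distribution on which CRC fails once the grid has order $n$ points. Let $0<c<\alpha<p<1$, let $Y\sim\mathrm{Bern}(p)$, and set
$$L(\lambda)=(1-\lambda)Y+\lambda c,\qquad0\le\lambda\le1.\tag{3.2}$$
Each curve is linear, and it increases when $Y=0$. On the *uniform grid* $\lambda_j=(j-1)/(m-1)$, condition (3.1) holds with equality for
$$\kappa=\frac{c(1-p)}{p-c},\qquad g=\frac{p-c}{m-1}.$$

**Proposition 1 (Failure on fine grids).** *Fix $\alpha\in(0,1)$ and $0<\kappa'<\kappa$. There are a model (3.2) with this value of $\kappa$ and an integer $n_0$ such that, for all $n\ge n_0$ and $m\ge2$,*
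$$\mathbb E L_{n+1}(\hat\lambda)\ge\alpha+\frac{\kappa'}{n}-g.$$

Thus CRC is invalid when $ng<\kappa'$, however small $\kappa$ is. The natural measure of resolution is $ng$, the expected decrease of the total calibration loss over one grid step.

### 3.2 Main Result for Non-Monotone Losses

Define
$$\Psi(v,K)=\sqrt{v(v+K)}\,\exp\Big(-\frac{K-1}{2v}\Big).$$
This function decreases in $K\ge0$, and it increases in $v$ when $K\ge1$.

**Theorem 1 (Discretization offsets selection).** *Suppose that the loss distribution belongs to $\mathcal P_n(\kappa,g)$. Put $v=1+\kappa(n+1)/n$ and $K=\lfloor ng\rfloor$. Then*

*(a)* $\displaystyle\mathbb E L_{n+1}(\hat\lambda)\le\alpha+\frac{\kappa}{n+1}$;

*(b)* $\displaystyle\mathbb E L_{n+1}(\hat\lambda)\le\alpha+\frac{\Psi(v,K)-(1-\alpha)}{n}$.

*In particular, CRC is valid whenever $\Psi(v,K)\le1-\alpha$.*

**Implications and interpretation.** Part (a) does not depend on the grid size and recovers the monotone guarantee at $\kappa=0$. By Proposition 1, its constant is optimal for every $\alpha$ and $\kappa$.

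Part (b) quantifies the effect of the grid. CRC aims at $\alpha_n$, which leaves a reserve of $(1-\alpha)/n$ below the target. The bias above $\alpha_n$ is at most $\Psi(v,K)/n$, so a bounded value of $ng$ brings it within the reserve. The procedure does not need to know $\kappa$ or $g$.

*Table 1. Smallest integer $K$ with $\Psi(v,K)\le0.9$. At $\alpha=0.1$, CRC is valid whenever $ng\ge K$.*

| $v\approx1+\kappa$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $K$ | 5 | 8 | 14 | 28 | 70 |

For example, take $n=10{,}000$, $v\le2$, and a grid of 1,000 points whose risks are at least $0.0008$ apart. No adjustment is needed at $\alpha=0.1$. The general correction $D(m,n)\approx0.021$ would use a fifth of the risk budget.

### 3.3 Sharpness of the Critical Resolution

The exponent and the square-root factor in $\Psi$ are both necessary.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $A$ with the following property. Let $\kappa,g>0$ satisfy $(1+\kappa)\max\{g,2\kappa/n\}\le\alpha_n(1-\alpha_n)$. Then some distribution in $\mathcal P_n(\kappa,g)$, with equality in (3.1) at every step, satisfies*
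$$\mathbb E L_{n+1}(\hat\lambda)\ge\alpha_n+\frac1n\Big\{\frac1{12}\sqrt{\kappa(\kappa+ng)}\,\exp\Big(-\frac{ng}{2\kappa}\Big)-A\Big\}.$$

The two theorems locate the transition. Write
$$\theta(\kappa)=2\log\kappa+\log\log\kappa .$$

**Corollary 1 (Critical resolution).** *There is a constant $C_\alpha$, depending only on $\alpha$, such that the following statements hold for every $\kappa\ge3$.*

*(i) If $ng\ge\kappa\{\theta(\kappa)+C_\alpha\}$, then CRC is valid for every distribution in $\mathcal P_n(\kappa,g)$.*

*(ii) If $0<ng\le\kappa\{\theta(\kappa)-C_\alpha\}$ and $n\alpha(1-\alpha)\ge8\kappa^2\log\kappa$, then CRC is invalid for some distribution in $\mathcal P_n(\kappa,g)$.*

For large $\kappa$, a grid can therefore contain about $n/(2\kappa\log\kappa)$ points per unit of risk, and no more in the worst case.

## 4. Critical Grid Sizes under Structured Loss Functions

### 4.1 Non-Monotone Risk Curves

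With high probability, CRC stops near the first crossing of the target level. Condition (3.1) is needed only there.

**Proposition 2 (Localization).** *Let $1\le j_0\le j_1<m$ and $\eta>0$. Suppose that (3.1) holds for $j_0\le j\le j_1$, that $R(\lambda_j)\ge\alpha_n+\eta$ for all $j<j_0$, and that $R(\lambda_{j_1})\le\alpha_n-\eta$. Then both bounds of Theorem 1 hold with $me^{-2n\eta^2}$ added to their right-hand sides.*

Taking $\eta=\sqrt{\log(mn^2)/(2n)}$ makes the remainder equal to $n^{-2}$. Nothing is assumed about the losses beyond $\lambda_{j_1+1}$.

### 4.2 Exact Risk Control under Lipschitz Continuity in Mean

Now let $L$ be defined on $[0,1]$, and let $\Lambda$ be the uniform grid. Consider the condition
$$\mathbb E\{L(\lambda')-L(\lambda)\}_+\le M(\lambda'-\lambda)^H\qquad\text{for all }\lambda<\lambda'.\tag{4.1}$$
With $H=1$, it covers uniformly Lipschitz curves. It also covers step functions whose jumps occur at a bounded number of scores with bounded densities. False discovery proportions of thresholded scores are an example.

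**Proposition 3 (Grids of linear size).** *Suppose that (4.1) holds with $H=1$ and that $R$ is continuously differentiable. For almost every $\alpha\in(\min R,R(0))$, there are constants $c_0,C_0>0$ such that, whenever $m,n\ge C_0$,*
$$\mathbb E L_{n+1}(\hat\lambda)\le\begin{cases}\alpha,&m\le c_0n,\\ \alpha+C_0/n,&m\le e^{c_0n}.\end{cases}$$
*This holds at every level in that interval at which $R'$ is nonzero at the first crossing.*

Neither the loss nor the risk is assumed monotone. Model (3.2) satisfies the hypotheses, so Proposition 1 shows that the linear order cannot be improved.

### 4.3 Critical Grid Size under Hölder Continuity in Mean

Fix $H,s\in(0,1)$ and $M>0$. Let $\mathcal H$ be the class of loss distributions that satisfy (4.1), $L(1)=0$, and $R(\lambda)-R(\lambda')\ge s(\lambda'-\lambda)$ for all $\lambda<\lambda'$. Define
$$m_n=\left\{\frac{(2-H)s^2}{2(1-H)M}\cdot\frac{n}{\log n}\right\}^{1/(2-H)}.$$

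**Proposition 4 (Sharp critical size).** *Fix $\alpha,\varepsilon\in(0,1)$, and let $n$ be sufficiently large. If $m\le(1-\varepsilon)m_n$, then CRC is valid for every distribution in $\mathcal H$. If $m\ge(1+\varepsilon)m_n$, then CRC is invalid for some distribution in $\mathcal H$.*

The critical size does not depend on $\alpha$ to first order. The scale $\sqrt{n/\log n}$ suggested by uniform concentration appears only in the limit $H\to0$.

## 5. Comparison with Existing Methods

### 5.1 Level Adjustment and Monotonization

The bound $D(m,n)$ of Aldirawi, Li and Guo (2026) needs no condition like (3.1). Their lower bound uses independent losses with a flat risk, so that $g_j=0<u_j$ and no finite $\kappa$ applies. For Lipschitz losses they obtain an excess of order $\sqrt{\log(n)/n}$. At regular crossings, Proposition 3 replaces this by $O(1/n)$, and by zero on grids of linear size.

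Monotonization moves the selected parameter to the right. For instance, the last-crossing rule of Prinster et al. (2026) returns the first parameter from which all later ones are feasible. Since $R$ is non-increasing for distributions in $\mathcal P_n(\kappa,g)$, Theorem 1 applies to that rule too.

### 5.2 Stability-Based Approaches

Corollary 2 of Angelopoulos (2026) is the closest analogue of Theorem 1(a). It bounds the excess risk by a Lipschitz constant divided by $n+1$ times a slope. It requires every curve to be Lipschitz and the *empirical* risk to have that slope almost surely, and it holds under exchangeability.

Theorem 1(a) requires i.i.d. data, but it permits jumps and imposes its slope condition on population means only. We know of no earlier counterpart of Theorem 1(b) or Corollary 1.

## 6. Examples

### 6.1 Selective Classification

A classifier answers when its confidence exceeds $\lambda$. Following Angelopoulos (2026), assign loss 1 to a wrong answer, 0 to a correct answer and $\alpha$ to an abstention. Then $R(\lambda)\le\alpha$ means that the error rate among answers is at most $\alpha$.

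Suppose that the confidence bin $(\lambda_j,\lambda_{j+1}]$ has probability $\pi_j$ and error rate $e_j$. Then
$$u_j=\alpha(1-e_j)\pi_j,\qquad g_j=(e_j-\alpha)\pi_j .$$
Take $\alpha=0.1$. Suppose that each bin in the window of Proposition 2 has $e_j\ge0.2$ and an expected calibration count $n\pi_j\ge80$. We may take $\kappa=0.8$ and $ng=8$. Since $v\le2$ and $\Psi(2,8)<0.78$, CRC is valid as soon as $me^{-2n\eta^2}\le0.12/n$.

### 6.2 Object Detection

The detection loss of Aldirawi, Li and Guo (2026) is the sum of a miss term and a size penalty. Order the grid so that prediction sets grow. Suppose that, on each step near the crossing, the expected increase of the penalty is at most a fraction $\rho<1$ of the expected decrease of the miss term. Then $u_j\le\kappa g_j$ on those steps, with $\kappa=\rho/(1-\rho)$.

## 7. Extensions to Distributional Shift

Let the calibration data be i.i.d. from $P_{\rm train}$, and draw the test point independently from $P_{\rm test}$. Suppose that $w=dP_{\rm test}/dP_{\rm train}$ is known and bounded by $W$. The weighted selector $\hat\lambda^{\rm w}$ of Aldirawi, Li and Guo (2026) is the first $\lambda$ with $\sum_{i\le n}w_iL_i(\lambda)+W\le(n+1)\alpha$.

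**Proposition 5 (Weighted calibration).** *Suppose that (3.1) holds under $P_{\rm test}$ for all $j<m$, that $L(\lambda_m)=0$, and that $(n+1)\alpha\ge W$. Then the test risk of $\hat\lambda^{\rm w}$ is at most $\alpha+\kappa W/(n+1)$. With $v$ as in Theorem 1, it is at most $\alpha$ if $\Psi(v,\lfloor ng/W\rfloor)\le1-\alpha/W$.*

## 8. Conclusion

A finite grid can make CRC exactly valid for non-monotone losses. What matters is the expected decrease of the calibration loss per step, compared with the upward movement of individual curves. We have located the transition to second order and shown that regular problems allow grids of size proportional to $n$.

The results assume i.i.d. observations, and $\kappa$ and $g$ are population quantities. The distributions in Theorem 2 and Proposition 4 depend on $n$. For fixed distributions we have established the linear order, but not the critical constant. Finding that constant and certifying (3.1) from the calibration sample remain open.

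---

# Supplementary Material

## A. Proof of Proposition 1

For $p>\alpha$, put $c=\kappa p/(1-p+\kappa)$. Then
$$\frac{c(1-p)}{p-c}=\kappa,\qquad\frac{p(1-p)}{p-c}=1-p+\kappa .$$
As $p\downarrow\alpha$, the constant $c$ has a limit strictly below $\alpha$, and
$$\beta:=\frac{(\alpha-c)p(1-p)}{(p-c)^2}-(1-\alpha)\longrightarrow\kappa .$$
Fix $p$ such that $c<\alpha$ and $\beta>\kappa'$. Take $n$ large enough that $\alpha_n>c$.

Let $\bar Y$ be the calibration mean, and let $\tilde\lambda$ be the first feasible point of the whole interval $[0,1]$. Solving the linear feasibility inequality gives
$$R(\tilde\lambda)=c+(\alpha_n-c)Q,\qquad Q=\frac{p-c}{\max(\bar Y,\alpha_n)-c}.$$
The selector $\hat\lambda$ is $\tilde\lambda$ rounded up to the grid, so $R(\hat\lambda)\ge R(\tilde\lambda)-g$.

Put $Z=(\bar Y-p)/(p-c)$. On the event $\bar Y\ge\alpha$,
$$Q=(1+Z)^{-1}\ge1-Z+Z^2-Z^3.$$
The complementary event has exponentially small probability, $Z$ is bounded, and $Q\ge0$. Since $\mathbb EZ=0$ and $\mathbb EZ^3=O(n^{-2})$,
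$$\mathbb EQ\ge1+\frac{p(1-p)}{n(p-c)^2}-O(n^{-2}).$$
Hence $\mathbb ER(\hat\lambda)\ge\alpha+\beta/n-O(n^{-2})-g$, with a remainder that does not depend on $m$. ∎

## B. Lemmas

In Lemmas S1 and S2, the distribution belongs to $\mathcal P_n(\kappa,g)$ and we identify $\lambda_j$ with $j$. Let
$$S(j)=\sum_{i=1}^nL_i(j),\qquad T(j)=S(j)+L_{n+1}(j).$$
For integers $k\ge0$, define
$$\tau_k=\min\{j:S(j)\le n\alpha_n+k\},\qquad\sigma_k=\min\{j:T(j)\le n\alpha_n+k+1\}.$$
Both sets contain $m$, by the endpoint condition. Since $S\le T\le S+1$,
$$\tau_{k+1}\le\sigma_k\le\tau_k.\tag{S.1}$$
Put $r_k=\mathbb ER(\tau_k)=\mathbb EL_{n+1}(\tau_k)$. The sequence $r_k$ is non-decreasing, and $r_0$ is the risk of CRC.

**Lemma S1 (Neighboring levels).** *For every $k\ge0$,*
$$r_k\le\frac{\mathbb ET(\sigma_k)}{n+1}+\kappa(r_{k+1}-r_k).$$

*Proof.* The index $\sigma_k$ is a symmetric function of the $n+1$ curves, so $\mathbb EL_{n+1}(\sigma_k)=\mathbb ET(\sigma_k)/(n+1)$. By (S.1),
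$$L_{n+1}(\tau_k)-L_{n+1}(\sigma_k)\le\sum_{\tau_{k+1}\le j<\tau_k}\{L_{n+1}(j+1)-L_{n+1}(j)\}_+ .$$
The range of summation depends only on the calibration data. Given those data, the right-hand side has mean
$$\sum_{\tau_{k+1}\le j<\tau_k}u_j\le\kappa\{R(\tau_{k+1})-R(\tau_k)\}.$$
Taking expectations proves the claim. ∎

**Lemma S2 (Effect of the grid).** *If $g>0$, then for every $k\ge0$,*
$$\mathbb ET(\sigma_k)\le n\alpha_n+r_k+\frac1g\sum_{l=1}^{k+1}l\,(r_l-r_{l-1}).$$

*Proof.* We first show that
$$T(\sigma_k)\le n\alpha_n+L_{n+1}(\tau_k)+\sum_{l=1}^{k+1}l\,\mathbf 1\{\tau_l<\tau_{l-1}\}.\tag{S.2}$$
If $\tau_{k+1}<\tau_k$, the sum is at least $k+1$, and (S.2) follows from the definition of $\sigma_k$.

Otherwise $\sigma_k=\tau_k$ by (S.1). Let $l\le k$ be the least index with $\tau_l=\tau_k$. Then $S(\tau_k)\le n\alpha_n+l$, and either $l=0$ or $\tau_l<\tau_{l-1}$. This again gives (S.2).

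Finally, $g\,\mathbf 1\{\tau_l<\tau_{l-1}\}\le R(\tau_l)-R(\tau_{l-1})$. Substitute this into (S.2) and take expectations. ∎

**Lemma S3.** *For $z\ge0$,*
$$f(z):=e^{-z^2/2}+z\int_0^ze^{-t^2/2}\,dt\ \ge\ \sqrt{1+z^2}.$$

*Proof.* Both sides equal 1 at zero, and $f'(z)=\int_0^ze^{-t^2/2}dt$. It suffices to show that $f'(z)\ge z/\sqrt{1+z^2}$.

Concavity gives $3\log(1+y)\ge y$ on $[0,4]$. Hence $e^{-t^2/2}\ge(1+t^2)^{-3/2}$ on $[0,2]$, and integration settles the case $z\le2$. For $z\ge2$, we have $f'(z)\ge f'(2)>1$. ∎

For the lower bounds, let $U$ be uniform on $(0,1)$. When $\alpha_n>0$, $u,b\ge0$ and $u+b\le\alpha_n(1-\alpha_n)$, define
$$Y(u,b)=\begin{cases}1,&U\le(u+b)/(1-\alpha_n),\\0,&U>1-u/\alpha_n,\\ \alpha_n,&\text{otherwise.}\end{cases}$$
The first two events are disjoint. Direct calculation gives
$$\mathbb EY(u,b)=\alpha_n+b,\qquad\operatorname{Var}Y(u,b)=u+b(1-\alpha_n-b)\ge u.\tag{S.3}$$
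With a common $U$, for $u'\le u$ and $b'\le b$,
$$\mathbb E\{Y(u',b')-Y(u,b)\}_+=u-u'.\tag{S.4}$$

We use the non-uniform Berry–Esseen inequality of Nagaev (1965). There is an absolute constant $A$ such that, for i.i.d. centered variables $X_i$ with variance $\omega^2>0$ and every real $z$,
$$\Big|\mathbb P\Big(\sum_{i=1}^nX_i\le z\omega\sqrt n\Big)-\Phi(z)\Big|\le\frac{A\,\mathbb E|X_1|^3}{\omega^3\sqrt n\,(1+|z|^3)}.$$

**Lemma S4 (Selection of an unsafe point).** *Let $\kappa,b>0$ satisfy $(1+\kappa)b\le\alpha_n(1-\alpha_n)$ and $x:=nb/\kappa\ge1$. Suppose that $R$ is non-increasing, that the loss equals $\alpha_n$ almost surely at one grid point, and that it is distributed as $Y(\kappa b,b)$ at another. Then*
$$n\{\mathbb ER(\hat\lambda)-\alpha_n\}\ge\frac\kappa6\sqrt x\,e^{-x/2}-A.$$

*Proof.* The point with constant loss is always feasible, so $R(\hat\lambda)\ge\alpha_n$. When the other point is feasible, $R(\hat\lambda)\ge\alpha_n+b$. The left-hand side is therefore at least $nb\,\mathbb P(\bar Y\le\alpha_n)$, where $\bar Y$ is the mean of $n$ independent copies of $Y(\kappa b,b)$.

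Let $\omega^2$ be the variance of one copy, and put $z=b\sqrt n/\omega$. By (S.3), $z\le\sqrt x$. The third absolute central moment is at most $\omega^2$, so Nagaev's inequality gives
$$nb\,\mathbb P(\bar Y\le\alpha_n)\ge nb\,\Phi(-z)-\frac{Az}{1+z^3}\ge\kappa x\,\Phi(-\sqrt x)-A.$$
For $t\ge1$, the Mills ratio bound gives
$$\Phi(-t)\ge\frac{t}{1+t^2}\frac{e^{-t^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-t^2/2}}{6t}.$$
Take $t=\sqrt x$. ∎

## C. Proofs

### C.1 Proof of Theorem 1

**Step 1: A bound at every level.** We have $T(\sigma_k)\le n\alpha_n+k+1=(n+1)\alpha+k$. Put $\epsilon_k=r_k-\alpha-k/(n+1)$. Lemma S1 gives
$$(1+\kappa)\epsilon_k\le\kappa\epsilon_{k+1}+\frac{\kappa}{n+1}.$$
The supremum $\epsilon^*=\sup_{k\ge0}\epsilon_k$ is finite because $r_k\le1$. Thus $(1+\kappa)\epsilon^*\le\kappa\epsilon^*+\kappa/(n+1)$, which yields
$$r_k\le\alpha+\frac{k+\kappa}{n+1}\qquad(k\ge0).\tag{S.5}$$
The case $k=0$ is part (a).

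**Step 2: A recursion for the increments.** Put
$$\delta=n(r_0-\alpha_n),\qquad x_l=n(r_l-r_{l-1})\ge0.$$
Part (b) is the inequality $\delta\le\Psi(v,K)$. By (S.5),
$$\delta+\sum_{l=1}^Kx_l=n(r_K-\alpha_n)\le1-\alpha+K+\kappa\le v+K.\tag{S.6}$$
This settles the case $K=0$, since $\Psi(v,0)\ge v$. We may therefore assume that $K\ge1$ and $\delta>0$.

Multiply Lemma S1 by $n+1$, insert Lemma S2, and use $ng\ge K$. The result is
$$\delta+\sum_{l=1}^kx_l=n(r_k-\alpha_n)\le\sum_{l=1}^{k+1}\frac lKx_l+(v-1)x_{k+1}.\tag{S.7}$$
For $1\le l\le K$, put $a_l=1-l/K\in[0,1)$. Define $y_k=\delta+\sum_{l=1}^ka_lx_l$, so that $y_0=\delta$. Inequality (S.7), with $k-1$ in place of $k$, becomes
$$y_{k-1}\le(v-a_k)x_k\qquad(1\le k\le K).$$
Since $y_k=y_{k-1}+a_kx_k$ and $v\ge1>a_k$, it follows that
$$x_k\ge\frac{y_k}{v},\qquad y_k\ge\frac{y_{k-1}}{1-a_k/v}\ge e^{a_k/v}y_{k-1}.$$
A positive bias at the target level thus forces the risk increments at higher levels to grow exponentially.

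**Step 3: Comparison with the total increase.** For $1\le k\le K$,
$$\sum_{l=1}^ka_l=\frac{K-1}{2}-\frac{(K-k)(K-k-1)}{2K}\ge\frac{K-1}{2}-\frac{(K-k)^2}{2K}.$$
Put $G=e^{(K-1)/(2v)}$ and $z=\sqrt{K/v}$. Step 2 and comparison of the sum with an integral give
$$\sum_{k=1}^Kx_k\ge\frac{\delta G}{v}\sum_{i=0}^{K-1}e^{-i^2/(2Kv)}\ge\delta Gz\int_0^ze^{-t^2/2}\,dt.$$
Also $Ge^{-z^2/2}\le1$. By (S.6) and Lemma S3,
$$v+K\ge\delta Gf(z)\ge\delta G\sqrt{1+K/v}.$$
Rearranging gives $\delta\le\Psi(v,K)$. ∎

### C.2 Proof of Theorem 2

Let $k=\lceil\kappa/(ng)\rceil$, $m=k+1$ and $b=kg$. Then $b\le\max\{g,2\kappa/n\}$. Using one uniform variable for each curve, define
$$L(\lambda_{m-i})=Y(\kappa ig,ig),\qquad i=0,\dots,k.$$
The hypothesis makes this well defined. By (S.3) and (S.4), $g_j=g$ and $u_j=\kappa g$ at every step. Also $L(\lambda_m)=\alpha_n$.

Apply Lemma S4 with $x=nb/\kappa$, and put $x_0=ng/\kappa$. It suffices to show that
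$$2\sqrt x\,e^{-x/2}\ge\sqrt{1+x_0}\,e^{-x_0/2}.$$
If $x_0\ge1$, then $x=x_0$ and the inequality is immediate. If $x_0<1$, then $1\le x<2$. In that case the left-hand side is at least $2\sqrt2/e>1$, and the right-hand side is at most 1. ∎

### C.3 Proof of Corollary 1

Write $\theta=\theta(\kappa)$. For $\kappa\ge3$ we have $2\le2\log\kappa\le\theta\le3\log\kappa\le\kappa+2$.

**Part (i).** Suppose that $ng\ge\kappa y$, where $y=\theta+C$ and $C\ge0$. Since $g\le1$, we have $\kappa\le n$, and hence $\kappa\le v\le\kappa+2$. Moreover, $K\ge\kappa y-1$ and
$$\frac{\kappa y}{\kappa+2}\ge\theta-2+\frac{3C}{5}.$$
Using the monotonicity of $\Psi$ in $K$ and the identity $e^{-\theta/2}=1/(\kappa\sqrt{\log\kappa})$, we obtain
$$\Psi(v,K)\le v\sqrt{1+y}\,\exp\Big\{\frac13-\frac{\kappa y}{2(\kappa+2)}\Big\}\le7\sqrt{4+C}\,e^{-3C/10}.$$
This is at most $1-\alpha$ when $C$ is large enough in terms of $\alpha$. Theorem 1 gives validity.

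**Part (ii).** Suppose that $0<ng\le\kappa(\theta-C)$. The sample-size condition implies $\alpha_n\ge\alpha/2$ and
$$(1+\kappa)\max\{g,2\kappa/n\}\le\frac{4\kappa^2\log\kappa}{n}\le\frac{\alpha(1-\alpha)}2\le\alpha_n(1-\alpha_n).$$
Thus Theorem 2 applies. The function $\sqrt{1+x}\,e^{-x/2}$ decreases on $[0,\infty)$. Since $\theta>C$, we also have $(1+\theta-C)(1+C)\ge1+\theta\ge\log\kappa$. Consequently,
$$n\{\mathbb ER(\hat\lambda)-\alpha_n\}\ge\frac{e^{C/2}}{12\sqrt{1+C}}-A.$$
For a sufficiently large absolute constant $C$, this exceeds 1, and the risk exceeds $\alpha$. Take $C_\alpha$ to be the larger of the two constants. ∎

### C.4 Proof of Proposition 2

Restrict the grid to $\lambda_{j_0},\dots,\lambda_{j_1+1}$, and replace the loss at its last point by zero. The last step then has no upward movement, and it lowers the risk by $R(\lambda_{j_1})\ge g_{j_1}\ge g$. Since $\alpha_n\ge\eta>0$, the modified distribution belongs to $\mathcal P_n(\kappa,g)$.

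Suppose that $\lambda_{j_1}$ is feasible and that no $\lambda_j$ with $j<j_0$ is feasible. Then the original and modified procedures select the same point and incur the same test loss. By Hoeffding's inequality, this event fails with probability at most $j_0e^{-2n\eta^2}$. The two risks differ by at most that amount, and Theorem 1 applies to the modified problem. ∎

### C.5 Proof of Proposition 3

Let $\lambda^*=\min\{\lambda:R(\lambda)\le\alpha\}\in(0,1)$. The critical values of a continuously differentiable function of one variable form a null set. Hence $R'(\lambda^*)\ne0$ for almost every $\alpha$. At such a level $R'(\lambda^*)<0$, because $\lambda^*$ is the first crossing.

Choose $s,d>0$ such that $R'\le-s$ on $[\lambda^*-d,\lambda^*+3d]\subset(0,1)$. Suppose that the mesh $h=1/(m-1)$ is at most $d$. Let $j_0$ and $j_1$ be the first indices with $\lambda_{j_0}\ge\lambda^*-d$ and $\lambda_{j_1}\ge\lambda^*+d$.

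Condition (3.1) holds for $j_0\le j\le j_1$ with $\kappa=M/s$ and $g=sh$. Furthermore,
$$\min_{[0,\lambda^*-d]}R>\alpha,\qquad R(\lambda_{j_1})\le\alpha-sd.$$
For large $n$, Proposition 2 therefore applies with an $\eta>0$ that does not depend on $m$ or $n$. Its remainder is at most $e^{-n\eta^2}$ when $m\le e^{n\eta^2}$. Bound (a) then gives the second assertion.

For the first, choose an integer $K_0\ge1$ with $\Psi(1+2\kappa,K_0)\le(1-\alpha)/2$. If $m\le sn/K_0$, then $ng\ge K_0$, and bound (b) gives
$$\mathbb EL_{n+1}(\hat\lambda)\le\alpha-\frac{1-\alpha}{2n}+me^{-2n\eta^2}\le\alpha$$
for large $n$. ∎

### C.6 Proof of Proposition 4

For $h>0$, put
$$g(h)=sh,\qquad\kappa(h)=\frac Msh^{H-1},\qquad x(h)=\frac{ng(h)}{\kappa(h)}=\frac{ns^2h^{2-H}}{M}.$$
At $h=t/m_n$, uniformly for $t$ in compact subsets of $(0,\infty)$,
$$\theta(\kappa(h))\sim2\log\kappa(h)\sim\frac{2(1-H)}{2-H}\log n,\qquad\frac{x(h)}{2\log\kappa(h)}\to t^{2-H}.\tag{S.8}$$

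**Validity.** If $m\le(1-\varepsilon)m_n$, the mesh is at least $h_0=1/\{(1-\varepsilon)m_n\}$. The function $\kappa(\cdot)$ decreases and $g(\cdot)$ increases. For large $n$, every member of $\mathcal H$ therefore restricts to a member of $\mathcal P_n(\kappa(h_0),g(h_0))$. By (S.8), $x(h_0)-\theta(\kappa(h_0))\to\infty$, so Corollary 1(i) applies.

**Failure.** If $m\ge(1+\varepsilon)m_n$ and $n$ is large, the mesh is at most $h_1=1/\{(1+\varepsilon/2)m_n\}$. Choose a multiple $d$ of the mesh in $[h_1/2,h_1]$, and a grid point $\lambda^\circ$ within $h_1$ of $1-\alpha$. Define
$$L(\lambda^\circ-y)=Y(My^H,sy),\qquad0\le y\le d.$$
This is well defined for large $n$, because $d\to0$. Set $L(0)=1$ and $L(1)=0$, and interpolate linearly on the two remaining intervals.

On those outer intervals every curve is non-increasing, and the slopes of $R$ tend to $-1<-s$ uniformly in $m$. On the middle interval, $R$ has slope $-s$. There, (S.4) and the inequality $y^H-y'^H\le(y-y')^H$ for $y\ge y'$ give (4.1). The outer intervals contribute no upward movement, so (4.1) holds on all of $[0,1]$. The distribution thus belongs to $\mathcal H$.

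By (S.8), there is an $\varepsilon'>0$ such that $1\le x(d)\le2(1-\varepsilon')\log\kappa(d)$ for large $n$. Lemma S4, with $b=sd$ and $\kappa=\kappa(d)$, gives
$$n\{\mathbb ER(\hat\lambda)-\alpha_n\}\ge\tfrac16\kappa(d)^{\varepsilon'}-A\longrightarrow\infty$$
uniformly in $m$. The risk therefore exceeds $\alpha$ for large $n$. ∎

### C.7 Proof of Proposition 5

Under $P_{\rm train}$, the loss $\tilde L=wL/W$ takes values in $[0,1]$. By change of measure, its risk and its expected upward movements are $1/W$ times those of $L$ under $P_{\rm test}$. At the target level $\alpha/W$, its distribution therefore belongs to $\mathcal P_n(\kappa,g/W)$. The endpoint condition holds because $(n+1)\alpha\ge W$.

The selector $\hat\lambda^{\rm w}$ is CRC applied to $\tilde L$ at level $\alpha/W$. Apply Theorem 1 and multiply its bounds by $W$. ∎
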